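# Can Every Capability Be Enhanced by Head Ablation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a few attention heads can make a trained language model better at a task. Nguyen, Bair and Kolter (2026) call this *Capability Enhancement Localization* (CEL) and ask whether it is possible for an arbitrary task. Their theory treats one diagonal layer with three heads and two constructed tasks. We answer the question for deep causal transformers with dense weights, softmax attention, MLPs and normalization, as the number $H$ of heads per layer grows with the prompt set fixed. After gradient descent reaches a global optimum in the kernel scaling, *every* unsolved task has beneficial heads, with probability tending to one. We also determine what sparse ablation can achieve. At width $d$, deleting $k$ heads is asymptotically equivalent to linearized fine-tuning with adapter heads of total strength $k\log(H/k)/\sqrt d$, for $k$ between a power of $\log H$ and $\sqrt H$. Hence order $\sqrt H/\log H$ deletions are necessary and sufficient to install an arbitrary labeling of the prompts. Finally, we show that CEL survives feature learning. At the equilibrium of noisy training in the mean-field scaling, a constant fraction of the heads are beneficial for each unsolved task, and deleting a small fraction gives a gain that does not vanish with $H$.

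## 1 Introduction

Attention heads are a natural unit for intervening on a transformer. Many can be deleted at little cost (Michel et al., 2019), and deleting the right ones can help (Held and Yang, 2023; Jin et al., 2024). Nguyen et al. (2026) recently found that such help is common. In all twelve model–task pairs they report, deleting at most three heads raises held-out accuracy. They ask whether this happens for an arbitrary task, and how it can be compatible with successful training.

Their theoretical answer rests on a conflict between two tasks. In a diagonal attention layer with supplied features, gradient descent places the contested feature in one head. With probability $4/9$ that head holds nothing else, and deleting it helps one task. They leave open the cases of dense weights, learned representations and interacting heads.

A mechanism that needs a particular arrangement of features does not explain why the search succeeds so regularly. We therefore ask: *what is the set of all behaviors that can be reached from a trained transformer by deleting a few heads?* We show that this set extends in every direction, so it contains an improvement for any task that admits one. The reason is that each head retains a random component which training does not remove. Among many heads, some push the output unusually hard in any prescribed direction, and deleting them pushes it the other way.

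**Contribution.** Our results hold for all tasks simultaneously, including tasks chosen after training.

1. In Theorem 1, we identify the set of output changes reachable by $k$ deletions in the kernel scaling, with its exact leading constant.
2. In Theorem 2, we deduce that every unsolved task exhibits CEL at every fixed budget, and that ranking single heads is an asymptotically optimal search. We also locate the threshold $\sqrt H/\log H$ for arbitrary changes of behavior.
3. In Theorem 3, we prove CEL for every unsolved task in the feature-learning scaling, at every positive temperature.

## 2 Related Work

**Performance enhancement through removal.** Binary weight masks can compete with fine-tuning (Zhao et al., 2020; Lu et al., 2026), and task-improving perturbations are abundant near pretrained weights (Gan and Isola, 2026). These findings are empirical. The closest theorem is that of Nguyen et al. (2026), described above. We need no diagonal structure, supplied features or task conflict. Our mechanism also differs from theirs, which operates at vanishing initialization.

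**Pruning random networks.** Malach et al. (2020) show that pruning weights of a random network is universal, and relate neuron pruning to random features. Structured versions exist for convolutional networks (da Cunha et al., 2023), and Otsuka et al. (2025) treat weight-level pruning of attention. These constructions extract a subnetwork of an untrained model. We start from a trained model, delete only whole heads, and determine how few deletions suffice.

**Wide transformers.** The kernel regime is due to Jacot et al. (2018); see Hron et al. (2020) and Yang (2020) for attention. Our convergence argument is the standard one (Du et al., 2019; Chizat et al., 2019). For feature-learning limits, see Bordelon et al. (2024) and, at equilibrium, Lauditi et al. (2025). We borrow Gaussian conditioning from Bayati and Montanari (2011) and Bolthausen (2014), and the idea of the limit set of a sample from Davis et al. (1988). Sensitivity of random networks to small *input* changes is an analogous phenomenon (De Palma et al., 2019; Montanari and Wu, 2023).

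**Head interactions.** Interactions can defeat single-head scores (Vaidyanathan et al., 2026). Li et al. (2026) give selection guarantees that assume a bounded attribution error. We prove such an error bound in our setting, for the gate derivative used by Michel et al. (2019).

## 3 Problem Setup: Head Ablation in Deep Transformers

**Notation.** Let $\mathcal P$ be a finite, prefix-closed set of $n\ge2$ nonempty token sequences, for example all prompts up to a given length. We fix $\mathcal P$, the number of logits $\nu$, the depth $L\ge2$ and the head dimension $m$. The width is $d=mH$. "With high probability" (w.h.p.) means with probability tending to one as $H\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for entrywise norms.

**Architecture.** A hidden state is a $d\times n$ matrix whose column $x$ is the state at the last position of prompt $x$. Column $x$ of $Z_0$ is a trainable embedding indexed by the last token of $x$ and its position. The normalization $N(z)=z/\sqrt{1+\|z\|^2/d}$ acts on columns. For $j=1,\dots,J$, where $J=2L$, set
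$$
Y_j=N(Z_{j-1}),\quad U_j=\frac{W_jY_j}{\sqrt d},\quad A_j=\Phi_j(U_j),\quad Z_j=Z_{j-1}+\frac{O_jA_j}{\sqrt d},\tag{1}
$$
with $O_j\in\mathbb R^{d\times d}$. The output is $F_\theta=W_{J+1}Y_{J+1}/\sqrt d\in\mathbb R^{\nu\times n}$, where $Y_{J+1}=N(Z_J)$.

- Even sublayers are MLPs. Here $W_j\in\mathbb R^{d\times d}$, and $\Phi_j$ applies $\phi$ entrywise. We assume that $\phi$ is real analytic, is not a polynomial, and has bounded first three derivatives. GELU, SiLU and $\tanh$ qualify.
- Odd sublayers are attention layers. Here $W_j\in\mathbb R^{3d\times d}$, and $U_j$ consists of queries, keys and values $q_h,\kappa_h,v_h\in\mathbb R^{m\times n}$ for the $H$ heads. Block $h$ of $A_j$ is $A_h=v_h\Pi(q_h,\kappa_h)$. Column $x$ of $\Pi(q,\kappa)\in\mathbb R^{n\times n}$ is the softmax of $\langle q(x),\kappa(y)\rangle/\sqrt m$ over the prefixes $y$ of $x$, including $x$.

All parameters $\theta$ are trained. Let $\gamma$ be the law under which they are i.i.d. $N(0,1)$. With the factors in (1), this is the usual fan-in initialization.

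**Tasks and gain.** A *task* is a risk $R:\mathbb R^{\nu\times n}\to[0,\infty)$ with 1-Lipschitz gradient. This includes the cross-entropy and the half-squared error under any data distribution on $\mathcal P$. For a model with output $F$, put $\Lambda_R=-\nabla R(F)$. The task is *$\varepsilon$-unsolved* if $\varepsilon\le\|\Lambda_R\|\le1/\varepsilon$. If a convex risk has $\Lambda_R=0$, no intervention can improve it.

For a set $S$ of heads from any layers, $\theta\setminus S$ is the model with $A_h$ set to zero for $h\in S$. We write
$$
\Delta_S=F_{\theta\setminus S}-F_\theta,\qquad \mathrm{Gain}_R(S)=R(F_\theta)-R(F_{\theta\setminus S}).
$$

## 4 A General Explanation of Capability Enhancement Localization

### 4.1 Gradient Descent Reaches a Global Optimum Near Initialization

Let $\theta_0\sim\gamma$ and $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\log d\}$. Our first two theorems hold throughout $\mathcal B$, so they apply to any optimizer that stays there. Gradient descent does.

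**Proposition 1 (Successful training).** *Fix any mixture of regression tasks on $\mathcal P$, with loss $\frac12\mathbb E\|F_\theta(x)-y\|^2$. There is $\eta_\star>0$ such that, for every fixed step size $\eta<\eta_\star$, w.h.p. full-batch gradient descent from $\theta_0$ stays in $\mathcal B$ and converges to a Bayes-optimal predictor for the mixture.*

### 4.2 Head Ablation Is Equivalent to Adapter Fine-Tuning

An *adapter head* in attention layer $j$ has arbitrary query and key matrices in $\mathbb R^{m\times d}$, which produce a pattern $\Pi$. It also has unit value and output vectors $v,o\in\mathbb R^d$. At strength $s$, it adds $s\,ov^\top Y_j\Pi/\sqrt d$ to $Z_j$. Its *effect* is the derivative of the output at $s=0$:
$$
\mathcal D_j\big[ov^\top Y_j\Pi/\sqrt d\big],\qquad \mathcal D_j=\partial F/\partial Z_j,
$$
evaluated at $\theta_0$. Let $\mathcal K\subset\mathbb R^{\nu\times n}$ be the closed convex hull of all adapter effects, and let $\sigma(\Lambda)=\max_{X\in\mathcal K}\langle\Lambda,X\rangle$. The set $\mathcal K$ is symmetric, and $s\mathcal K$ is what linearized fine-tuning can achieve with adapters of total strength $s$. Define
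$$
r_k=\frac{k\log(H/k)}{\sqrt d}.
$$

**Theorem 1 (The reachable set of sparse ablation).** *For every $\varepsilon>0$ there is $C$ such that, w.h.p., the following hold for all $\theta\in\mathcal B$.*

1. **Non-degeneracy:** *$\mathcal K$ contains the centered ball of radius $1/C$ and lies in that of radius $C$. For this item, $C$ can be chosen independently of $\varepsilon$.*
2. **Additivity:** *if $|S|\le\sqrt H$, then $\big\|\Delta_S-\sum_{h\in S}\Delta_{\{h\}}\big\|\le|S|\,d^{-3/4}(\log d)^C$.*
3. **Reachable set:** *if $(\log d)^C\le k\le\sqrt H$, the Hausdorff distance between $\{\Delta_S:|S|\le k\}$ and $r_k\mathcal K$ is at most $\varepsilon r_k$.*

*Proof sketch.* An ablation spreads thinly over downstream heads and neurons, so its effect is nearly linear. The effect of one head is $d^{-1/2}$ times a bilinear form in two Gaussian vectors, one from its value matrix and one from its output matrix. Such forms have exponential tails, so the $k$ most extreme heads in a given direction have size $\log(H/k)/\sqrt d$. Prescribing their attention pattern costs only a constant factor in probability. The full proof is in Appendix B.

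### 4.3 Every Unsolved Task Has Beneficial Heads

**Theorem 2 (CEL for every task).** *Fix $\varepsilon\in(0,1)$, $s>0$ and an integer $k\ge1$. There are $c,C>0$ such that, w.h.p., the following hold for all $\theta\in\mathcal B$ and all tasks $R$ that are $\varepsilon$-unsolved at $F_\theta$.*

1. **Sparse enhancement:** *the set $\widehat S$ of the $k$ heads with the largest individual gains satisfies*
$$\mathrm{Gain}_R(\widehat S)\ge(1-\varepsilon)\,\sigma(\Lambda_R)\,\frac{k\log H}{\sqrt d}>0.$$
2. **Screening is optimal:** *$\mathrm{Gain}_R(\widehat S)\ge(1-\varepsilon)\max_{|S|\le k}\mathrm{Gain}_R(S)$.*
3. **Equivalence with fine-tuning:**
$$\Big|\min_{|S|\le2s\sqrt d/\log H}R(F_{\theta\setminus S})-\min_{X\in s\mathcal K}R(F_\theta+X)\Big|\le\varepsilon.$$
4. **Threshold:** *if $\|F_\theta\|\le1/\varepsilon$, every labeling $\mathcal P\to\{1,\dots,\nu\}$ is predicted perfectly after deleting some set of at most $C\sqrt H/\log H$ heads. No set of at most $c\sqrt H/\log H$ heads changes any logit by more than $\varepsilon$.*

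**Interpretation of Theorem 2.** Items 1 and 2 cover the budget $k=3$ of Nguyen et al. (2026), and show that in this regime their single-head screening loses asymptotically nothing. The task may belong to the training mixture or may be new. Since $\mathcal K$ contains a ball, ablations at the threshold can also change the output on one task's prompts while leaving all other prompts asymptotically unchanged.

### 4.4 Beneficial Heads Survive Feature Learning

Representations barely move inside $\mathcal B$. To let them move, we use the mean-field output $\bar F_\theta=F_\theta/\sqrt d$, and evaluate tasks and gains at $\bar F$. Let the training risk $\mathcal L$ be any task. Noisy gradient flow with weight decay,
$$
\mathrm d\theta=-\big(\theta+bd\,\nabla_\theta\mathcal L(\bar F_\theta)\big)\,\mathrm dt+\sqrt2\,\mathrm dB_t,
$$
has the invariant law $\mu_b\propto e^{-bd\,\mathcal L(\bar F_\theta)}\gamma$. This scaling is a standard equilibrium model of feature learning (Lauditi et al., 2025).

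**Theorem 3 (CEL under feature learning).** *Fix $\varepsilon\in(0,1)$ and $b>0$. There are $c,p_0>0$ such that, for each fixed $p\in(0,p_0)$, the following hold w.h.p. for $\theta\sim\mu_b$.*

1. **Successful training:** *if $b\ge b_0(\varepsilon,\mathcal L)$, then $\mathcal L(\bar F_\theta)\le\inf\mathcal L+\varepsilon$.*
2. **Many beneficial heads:** *for every $\varepsilon$-unsolved task $R$, at least $cH$ heads satisfy $\mathrm{Gain}_R(\{h\})\ge\|\Lambda_R\|/(2d)$.*
3. **Non-vanishing gain:** *for every $\varepsilon$-unsolved task $R$, some $S$ with $|S|\le pH$ satisfies*
$$\mathrm{Gain}_R(S)\ge c\,p\sqrt{\log(1/p)}\,\|\Lambda_R\|.$$

The proof is in Appendix C. Training shifts the rescaled effect of a typical head by a bounded amount. An independent Gaussian fluctuation remains, and it exceeds that shift for a positive fraction of the heads.

## 5 Discussion and Limitations

**Asymptotic scope.** The depth, head dimension and prompt set are fixed, and our constants depend on them. The theorems give no numerical guarantee for existing language models, and we report no experiments.

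**Sharpness.** The matching upper bound in Theorem 1 requires $k\ge(\log d)^C$. For fixed $k$, the proofs determine the best gain only up to a power of $\log d$. Theorem 3 gives lower bounds only, and it concerns equilibrium rather than finite training time.

**Mechanism.** Our results do not exclude heads that encode a real conflict between tasks. They show that finding a beneficial ablation is not, by itself, evidence of such a conflict.

## 6 Conclusion and Future Work

In trained transformers with many heads, every unsolved task can be improved by head ablation. In the kernel scaling, ablation reproduces linearized adapter fine-tuning at an exact exchange rate. Two natural next steps are to let the prompt set grow with $H$, and to treat noiseless gradient descent in the feature-learning scaling.

## Appendix A: Supporting Results for Both Scalings

Constants $c,C>0$ do not depend on $H$ and may change from line to line. For $\Lambda\in\mathbb R^{\nu\times n}$ and an activation $X$, let $\nabla_X$ be the gradient of $\langle\Lambda,F\rangle$ with respect to $X$. Write $\Gamma_j=\nabla_{Z_j}$ and $B_j=\nabla_{A_j}=O_j^\top\Gamma_j/\sqrt d$. We use two elementary facts throughout.

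**(F1)** For $i=1,2,3$, the $i$-th derivative of $N$ has operator norm at most $Cd^{(1-i)/2}$. Also $N'(z)=\alpha I-\alpha^3zz^\top/d$ with $\alpha=(1+\|z\|^2/d)^{-1/2}$, and its eigenvalues are $\alpha$ and $\alpha^3$.

**(F2)** $\Phi_j$ acts on blocks of bounded size (heads or neurons) by a fixed map. This map and its first three derivatives grow at most polynomially.

Let $z_x$ denote the columns of $Z_{J-1}$. Then $F(x)=\Psi(z_x)$, where
$$
\Psi(z)=\frac1{\sqrt d}W_{J+1}N\Big(z+\frac{O_J\phi(U(z))}{\sqrt d}\Big),\qquad U(z)=\frac{W_JN(z)}{\sqrt d}.
$$

The first lemma has an arbitrarily large exponential rate, which will let us transfer it to $\mu_b$.

**Lemma 1 (Non-degeneracy).** *For every $\beta$ there are $c,C>0$ such that, for large $d$, the following hold with $\gamma$-probability at least $1-e^{-\beta d}$.*

*(a) All weight matrices have operator norm at most $C\sqrt d$, and all activations have norm at most $C\sqrt d$.*

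*(b) $Y_j^\top Y_j\succeq cdI$ for $j\ge3$. The same holds for $Y_1$ after repeated columns are removed.*

*(c) Call a head of layer $J-1$ regular if $\|A_h\|\le C$. Then $\sum_{h\text{ regular}}A_h^\top A_h\succeq cHI$.*

*(d) For $\mathcal I\subset\{1,\dots,d\}$, let $\mathcal U_{\mathcal I}$ be the orthogonal complement of all $z_x$ and of the rows of $W_J$ indexed by $\mathcal I$. If $|\mathcal I|\le cd$, then for every $\Lambda$ the columnwise projection of $\Gamma_{J-1}$ onto $\mathcal U_{\mathcal I}$ has norm at least $c\|\Lambda\|$.*

*Proof.* Part (a) follows from Gaussian operator-norm tails and $\|\Phi_j(U)\|\le C(\|U\|+\sqrt d)$.

For the lower bounds we use a *small-ball principle*. Suppose that $M\ge c'd$ variables are conditionally independent, and each has modulus at most $s$ with probability at most $\eta(s)$, where $\eta(s)\to0$ as $s\to0$. Then at least half of them exceed $s$ in modulus, except with probability $2^M\eta(s)^{M/2}$. Taking $s$ small gives any prescribed exponential rate. By (a), a lower bound of order $\sqrt d$ for each fixed unit vector extends to all unit vectors under consideration, through a net whose size does not depend on $d$.

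**Step 1: Residual connections preserve lower bounds.** Fix a unit $u\in\mathbb R^n$, and suppose that $\max(\|Z_{j-1}u\|,\|A_ju\|)\ge c'\sqrt d$. If $\|A_ju\|\le c'\sqrt d/(2C)$, then (a) gives $\|Z_ju\|\ge c'\sqrt d/2$. Otherwise, the coordinates of $Z_ju$ are conditionally independent Gaussians with variance bounded below, and the principle applies. In both cases $\|Z_ju\|\ge c\sqrt d$.

**Step 2: The first layer separates pairs of prompts.** The principle applied to the Gaussian embedding table proves (b) for $Y_1$, because $N$ multiplies columns by factors in $[c,1]$.

Let $u$ be supported on two prompts $x\ne x'$. If their embeddings differ, then $\|Z_0u\|\ge c\sqrt d$. Otherwise they have equal length and differ at an earlier position. Let $y,y'$ be their prefixes ending there. The embeddings of $y$ and $y'$ occur nowhere else in $x$ or $x'$. Given $Y_1$ and its pattern $\Pi$, each first-layer head therefore has Gaussian coordinates in $A_hu$, with variance at least $c(u_x^2\Pi_{yx}^2+u_{x'}^2\Pi_{y'x'}^2)$. The attention logits are uniformly tight, so the principle gives $\|A_1u\|\ge c\sqrt d$.

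By Step 1, every $2\times2$ principal submatrix of $\Sigma=Y_2^\top Y_2/d$ is at least $cI$.

**Step 3: The first MLP gives linear independence.** The rows of $U_2$ are conditionally i.i.d. $N(0,\Sigma)$. Write such a row as $(\langle y_x,g\rangle)_x$, where $g$ is standard Gaussian and the $y_x$ are pairwise non-parallel.

For unit $u$, the analytic function $f(g)=\sum_xu_x\phi(\langle y_x,g\rangle)$ is not identically zero. Indeed, choose $x$ with $u_x\ne0$. For each $x'\neq x$, differentiate along a direction orthogonal to $y_{x'}$ but not to $y_x$. What remains is a nonzero multiple of $\phi^{(n-1)}(\langle y_x,g\rangle)$.

Thus $f(g)$ has no atom at zero. The pairs $(\Sigma,u)$ range over a compact set, so $\Pr(|f(g)|\le s)\to0$ uniformly, since otherwise a limit point would have an atom. The principle gives $\|A_2u\|\ge c\sqrt d$, and Step 1 proves (b).

**Step 4: Proof of (c).** Since $J-1\ge3$, part (b) applies to $Y_{J-1}$. Given $\Pi$, the coordinates of $A_hu=v_h\Pi u$ are Gaussian with variance at least $c\|\Pi u\|^2$. The matrix $\Pi$ is triangular with positive diagonal, and its inverse is uniformly tight. Hence half of the heads satisfy $\|A_hu\|\ge s$. By (a), at most a quarter are not regular when $C$ is large. A net of mesh $s/(2C)$ gives (c).

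**Step 5: Proof of (d).** For unit $\omega\in\mathbb R^\nu$, the gradient of $\langle\omega,\Psi\rangle$ at $z_x$ is $\mathsf M^\top W_{J+1}^\top\omega/\sqrt d$, where
$$
\mathsf M=N'(Z_J(x))\,(I+O_J\mathsf G/\sqrt d),\qquad \mathsf G=\operatorname{diag}(\phi'(U(z_x)))\,U'(z_x).
$$
The matrix $\mathsf G$ is independent of $O_J$ and has bounded operator norm. So $\operatorname{tr}(O_J\mathsf G)/\sqrt d$ is conditionally Gaussian with bounded variance. Except with probability $e^{-cd^2}$, the second factor of $\mathsf M$ has trace at least $d/2$.

By (F1), $\|\mathsf M\|\ge c\sqrt d$ and $\|\mathsf M\|_{\rm op}\le C$. Thus, for some $c_1>0$, at least $c_1d$ singular values of $\mathsf M$ exceed $c$. If $|\mathcal I|+n\le c_1d/2$, at least $c_1d/2$ such singular values remain after projecting onto $\mathcal U_{\mathcal I}$. The vector $W_{J+1}^\top\omega$ is an independent standard Gaussian. The principle, a union bound over the at most $2^d$ sets $\mathcal I$, and a net over $\omega$ finish the proof. ∎

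The next lemma isolates the part of an output matrix that the intact forward pass does not see.

**Lemma 2 (Resampling).** *Let $\Xi_j$ project onto the column space of $A_j$, and let $O_j'$ be an independent standard Gaussian matrix. Put*
$$\tilde O_j=O_j(I-\Xi_j)+O_j'\Xi_j.$$
*Let $\mathcal F_j$ be generated by $O_j\Xi_j$ and all weights other than $O_j$. Under both $\gamma$ and $\mu_b$, the matrix $\tilde O_j$ is standard Gaussian and independent of $\mathcal F_j$. All activations, and $\Gamma_j$, are $\mathcal F_j$-measurable.*

*Proof.* The projector $\Xi_j$ depends only on earlier weights. Under $\gamma$, and given the other weights, $O_j\Xi_j$ and $O_j(I-\Xi_j)$ are independent Gaussian projections. The forward pass uses $O_j$ only through $O_j\Xi_j$, and $\Gamma_j$ depends only on activations and later weights. Finally, the density of $\mu_b$ is $\mathcal F_j$-measurable, so it does not change the conditional law of $\tilde O_j$. ∎

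## Appendix B: Omitted Proofs for Sections 4.1–4.3

We write $X\prec Y$ if, for some $C$, w.h.p. $|X|\le(\log d)^CY$ simultaneously over all parameters under consideration. We take $\|\Lambda\|=1$ unless stated otherwise. Bounds on quantities linear in $\Lambda$ need only be checked on a basis.

### B.1 Ablations are additive

Fix $S$ with $1\le|S|=k\le\sqrt H$, and put $\lambda=\sqrt k\,d^{-1/4}\le1$. Let $P_j$ keep the blocks of $U_j$ or $A_j$ that belong to heads in $S$, and zero the rest. We interpolate between the intact and ablated models by $A_j=(I-tP_j)\Phi_j(U_j)$, for $t\in[0,1]$.

Dots denote $t$-derivatives. We have $\dot Z_0=0$ and
$$
\begin{aligned}
\dot Y_j&=N'\dot Z_{j-1},&\dot U_j&=W_j\dot Y_j/\sqrt d,\\
\dot A_j&=(I-tP_j)\Phi_j'\dot U_j-P_j\Phi_j(U_j),&\dot Z_j&=\dot Z_{j-1}+O_j\dot A_j/\sqrt d.
\end{aligned}\tag{2}
$$
Differentiating again gives
$$
\langle\Lambda,\ddot F\rangle=\sum_{j\le J}\langle B_j,\mathsf a_j\rangle+\sum_{j\le J+1}\langle\nabla_{Y_j},\mathsf y_j\rangle,\tag{3}
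$$
where
$$
\mathsf a_j=(I-tP_j)\Phi_j''[\dot U_j,\dot U_j]-2P_j\Phi_j'\dot U_j,\qquad \mathsf y_j=N''[\dot Z_{j-1},\dot Z_{j-1}].
$$

A superscript $0$ refers to $(\theta,t)=(\theta_0,0)$. Training may change the outputs of the ablated heads, so our reference tangents allow an arbitrary source. Given matrices $G=(G_j)$ with $G_j=P_jG_j$, define $\dot X^0$ by (2) at $(\theta_0,0)$, with $G_j$ in place of $P_j\Phi_j(U_j)$. Let $\mathsf a_j^0,\mathsf y_j^0$ be the resulting terms, and let $Q^0$ be the resulting right side of (3).

**Lemma 3 (Flatness at initialization).** *For all activations $X$, we have $\|U_j^0\|_\infty\prec1$, $\|\nabla_X^0\|\prec1$ and $\|B_j^0\|_\infty\prec d^{-1/2}$. Uniformly over $S$ and $\|G\|\le\sqrt k$,*
$$
\|\dot X^0\|\prec\sqrt k,\qquad\|\dot U_j^0\|_4\prec\lambda,\qquad\|P_j\dot U_j^0\|\prec\lambda^2,\qquad|Q^0|\prec kd^{-3/4}.
$$

*Proof.* The entries of $U_j^0$ are conditionally Gaussian with variance at most one, which gives the first bound. By (F1), (F2) and Lemma 1(a), all Jacobians between activations then have operator norm $\prec1$. This bounds $\nabla_X^0$ and $\dot X^0$. It also gives the following fact.

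**(R)** If a perturbation $\xi$ of $X$ does not depend on $W_{J+1}$, then $\langle\nabla_X^0,\xi\rangle$ is conditionally a centered Gaussian with standard deviation $\prec\|\xi\|/\sqrt d$.

Applying (R) to coordinate vectors bounds $\|B_j^0\|_\infty$.

The remaining quantities are norms of linear maps of $G$, or quadratic forms in $G$. It suffices to bound them on a $1/4$-net of the unit sphere, scaled by $\sqrt k$. Together with the choice of $S$, this leaves at most $(LH)^k9^{kmn}\le d^{Ck}$ cases.

In each case, $\dot Y_j^0$ is independent of $W_j$. So each column of $\dot U_j^0$ is a scalar $\prec\sqrt{k/d}$ times a standard Gaussian vector $g$. By Gaussian concentration, w.h.p. all these vectors, for all $k$, satisfy
$$
\|g\|_4\le C\big(d^{1/4}+\sqrt{k\log d}\big),\qquad\|P_jg\|\le C\sqrt{k\log d}.
$$
This proves both bounds on $\dot U_j^0$. Consequently $\|\mathsf a_j^0\|+\|\mathsf y_j^0\|\prec\lambda^2$. Fact (R) and the same union bound give $|Q^0|\prec\sqrt k\,\lambda^2/\sqrt d\le kd^{-3/4}$. ∎

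Let $e_h(\theta)$ be $\dot F$ at $t=0$ for $S=\{h\}$. Then $\langle\Lambda,e_h\rangle=-\langle B_h,A_h\rangle$, where $B_h$ is the block of $B_j$ belonging to $h$.

**Lemma 4 (Linearization after training).** *Uniformly over $\theta\in\mathcal B$ and $|S|\le\sqrt H$,*
$$
\Big\|\Delta_S-\sum_{h\in S}e_h(\theta)\Big\|\prec|S|d^{-3/4},\qquad\sum_h\|e_h(\theta)-e_h(\theta_0)\|^2\prec d^{-1}.
$$
*Moreover, $\|e_h(\theta)\|\prec d^{-1/2}$ and $\|\partial_\theta F_\theta-\partial_\theta F_{\theta_0}\|\prec d^{-1/2}$.*

*Proof.* We omit layer indices.

**Step 1: Forward comparison.** At $t=0$, induction through (1) gives $\|X-X^0\|\prec1$ for every activation. Indeed, a change of weights contributes at most $C\log d$, and $\Phi$ has Lipschitz constant $\prec1$ where $\|U\|_\infty\prec1$.

Choose $G=P\Phi(U)$ evaluated at $(\theta,0)$. Then $\|G\|\prec\sqrt k$, so Lemma 3 applies by homogeneity. We claim that, for all $t$,
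$$
\|\dot X-\dot X^0\|\prec\lambda.\tag{4}
$$
Once (4) holds for an activation, integration gives $\|X-X^0-t\dot X^0\|\prec1$. Hence
$$
\|X-X^0\|\prec1+t\sqrt k,\qquad\|U-U^0\|_4\prec1,\qquad\|U\|_\infty\prec1.\tag{5}
$$

We prove (4) in the order of the forward pass. Each step multiplies the incoming error by a factor $\prec1$. A linear step adds an error $\prec\sqrt{k/d}\le\lambda$. A normalization adds $C\|Z-Z^0\|\|\dot Z^0\|/\sqrt d\prec\lambda^2$. The step through $\Phi$ adds three terms:
$$
(I-tP)(\Phi'(U)-\Phi'(U^0))\dot U^0,\qquad-tP\Phi'(U^0)\dot U^0,\qquad G-P\Phi(U).
$$
Up to logarithms, their norms are at most $\|U-U^0\|_4\|\dot U^0\|_4$, $\lambda^2$ and $\sup_t\|P\dot U\|$, respectively. Each is $\prec\lambda$, which proves (4).

**Step 2: Backward comparison.** We claim that
$$
\|\nabla_X-\nabla_X^0\|\prec(1+t\sqrt k)/\sqrt d.\tag{6}
$$
We use backward induction. A linear step, including the readout, adds an error $\prec d^{-1/2}$. A normalization adds $\prec\|Z-Z^0\|/\sqrt d$. The step $\nabla_U=\Phi'(U)^\top(I-tP)B$ adds $\prec\|U-U^0\|\|B^0\|_\infty+t\|PB^0\|$. By (5) and Lemma 3, all these errors satisfy (6).

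**Step 3: The second derivative.** By (4), $\|\dot U\|_4+\|P\dot U\|\prec\lambda$. Therefore $\|\mathsf a\|\prec\lambda$, and also $\|\mathsf y\|\prec\lambda^2$. Replacing the gradients in (3) by their initial values thus costs $\prec\lambda\sqrt{k/d}=kd^{-3/4}$.

Next, the terms of $\mathsf a$ and $\mathsf a^0$ that contain $P$ have $O(k)$ nonzero entries and norm $\prec\lambda$. Their $\ell_1$ norm is $\prec\sqrt k\lambda$. For the other terms, Hölder's inequality gives
$$
\big\|\Phi''(U)[\dot U,\dot U]-\Phi''(U^0)[\dot U^0,\dot U^0]\big\|_1\prec\|U-U^0\|\,\|\dot U^0\|_4^2+\sqrt k\,\|\dot U-\dot U^0\|\prec\sqrt k\lambda.
$$
Hence $|\langle B^0,\mathsf a-\mathsf a^0\rangle|\prec kd^{-3/4}$. By (F1),
$$\|\mathsf y-\mathsf y^0\|\prec k^{3/2}/d+\lambda\sqrt{k/d}\prec kd^{-3/4}.$$
Together with the bound on $Q^0$, this gives $\|\ddot F\|\prec kd^{-3/4}$ on $[0,1]$. Taylor's formula proves the first claim.

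**Step 4: The remaining claims.** At $t=0$ we have $\|A\|_\infty\prec1$, $\|A-A^0\|\prec1$, $\|B^0\|_\infty\prec d^{-1/2}$ and $\|B-B^0\|\prec d^{-1/2}$. These give both claims about $e_h$. The parameter gradients are $\Gamma_jA_j^\top/\sqrt d$, $\nabla_{U_j}Y_j^\top/\sqrt d$, $\Lambda Y_{J+1}^\top/\sqrt d$, and sums of columns of $\Gamma_0$. The last claim follows from (5) and (6). ∎

### B.2 The extreme heads

All activations in this subsection are taken at $\theta_0$. For a head $h$ of layer $j$, let $\tilde O_h$ be its $m$ columns of $\tilde O_j$, and set $\tilde e_h=-\mathcal D_j[\tilde O_hA_h]/\sqrt d$.

**Lemma 5 (Gaussian model of a head).** *W.h.p., $\|\Gamma_j\|+\|\nabla_{U_j}\|\le C$ for all $j$. Uniformly over $\theta\in\mathcal B$,*
$$
\sum_h\|e_h(\theta)-\tilde e_h\|^2\prec d^{-1}.\tag{7}
$$

*Proof.* The matrix $O_j-\tilde O_j=(O_j-O_j')\Xi_j$ has rank at most $n$ and operator norm $O(\sqrt d)$. It does not depend on $W_{J+1}$, so (R) gives $\|(O_j-\tilde O_j)^\top\Gamma_j\|\prec1$. With $\|A_j\|_\infty\prec1$ and Lemma 4, this proves (7).

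It also shows that $\nabla_{U_j}=\Phi_j'^\top\tilde O_j^\top\Gamma_j/\sqrt d+o(1)$. Summing over blocks $i$, Cauchy–Schwarz bounds the squared norm of the main term by
$$
\frac1d\Big(\sum_i\|\Phi'(U_i)\|^4\Big)^{1/2}\Big(\sum_i\|\tilde O_i^\top\Gamma_j\|^4\Big)^{1/2}.
$$
Each sum has conditionally i.i.d. terms, using Lemma 2 for the second. By Chebyshev's inequality, the expression is at most $C\|\Gamma_j\|^2$ w.h.p. Since $\|\Gamma_J\|\le C$ and $\|\Gamma_{j-1}\|\le\|\Gamma_j\|+C\|\nabla_{U_j}\|$, backward induction finishes the proof. ∎

**Lemma 6 (Extreme heads).** *For every $\varepsilon\in(0,1)$, w.h.p. the following hold for all $\theta\in\mathcal B$ and $1\le k\le\sqrt H$.*

*(a) If $|S|\le k$, then $\sum_{h\in S}\tilde e_h\in(1+\varepsilon)r_k\mathcal K$.*

*(b) For every adapter effect $X$, at least $k$ heads satisfy $\|e_h(\theta)-(r_k/k)X\|\le\varepsilon r_k/k$.*

*Proof.* It suffices to prove both parts with $C\varepsilon$ in place of $\varepsilon$, for a constant $C$ independent of $\varepsilon$.

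**Step 1: Reduction to fixed dimension.** Fix an attention layer $j$. Let $E$ be an $\mathcal F_j$-measurable matrix with $\nu n^2$ orthonormal columns whose span contains the columns of $\Gamma_j$ for every $\Lambda$. Write $Y_j/\sqrt d=E'\hat Y$, where $E'$ is an orthonormal basis of the column space of $Y_j$, chosen as a function of $Y_j$.

Let $o_h=E^\top\tilde O_h$. Let $\hat v_h,\hat q_h,\hat\kappa_h$ be the value, query and key matrices of head $h$, multiplied on the right by $E'$. By Lemma 2, the quadruples $\xi_h=(o_h,\hat v_h,\hat q_h,\hat\kappa_h)$ of this layer are i.i.d. standard Gaussian vectors of fixed dimension. Define
$$
M_j(o,v,q,\kappa)=\mathcal D_j\big[E\,o\,v\,\hat Y\,\Pi(q\hat Y,\kappa\hat Y)\big].
$$
Then $\sqrt d\,\tilde e_h=-M_j(\xi_h)$. Every adapter effect in layer $j$ equals some $M_j(o,v,q,\kappa)$ with $\|o\|,\|v\|\le1$. Conversely, splitting $ov$ into $m$ rank-one terms shows that $M_j(o,v,q,\kappa)\in\|o\|\|v\|\mathcal K$.

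**Step 2: Upper bound.** Put $\chi_h=(\|o_h\|^2+\|\hat v_h\|^2)/2$. Then $\sqrt d\,\tilde e_h\in\chi_h\mathcal K$, and $\mathbb Ee^{a\chi_h}<\infty$ for $a<1$. Take $a=(1+\varepsilon/2)/(1+\varepsilon)$.

For $i\le\sqrt H$, the probability that some $i$ heads of the layer have $\sum\chi_h>(1+\varepsilon)i\log(H/i)$ is at most
$$
(eH/i)^i\,C_\varepsilon^i\,(H/i)^{-(1+\varepsilon/2)i}\le(eC_\varepsilon H^{-\varepsilon/4})^i.
$$
The sum over $i\ge1$ tends to zero. If $S$ has $k_j$ heads in layer $j$, concavity gives $\sum_jk_j\log(H/k_j)\le k\log(LH/k)$. This proves (a).

**Step 3: A finite list of head types.** By Lemma 1(b), the row space of $\hat Y$ is deterministic and its nonzero singular values are bounded below. The set of adapter patterns in layer $j$ is therefore deterministic. It is bounded, so it has a finite $\varepsilon$-net, and this net is realized with $\|q\|,\|\kappa\|\le C_\varepsilon$.

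By Lemma 5, $M_j$ is Lipschitz on bounded sets with deterministic constants. Hence there are $\varepsilon'\in(0,1)$ and a deterministic finite set $\mathcal N_j$ of quadruples with $\|o\|,\|v\|\le1$ that have the following property. For each adapter effect $X$ in layer $j$, some $\xi\in\mathcal N_j$ satisfies $\|M_j(\xi')+X\|\le C\varepsilon$ whenever $\|\xi'-\xi\|\le\varepsilon'$. Here we used that $-X$ is also an adapter effect.

**Step 4: Every type is plentiful.** Let $\rho=(1-\varepsilon)\log(H/k)$. Say that $h$ *matches* $(o,v,q,\kappa)\in\mathcal N_j$ if $\xi_h$ is within $\varepsilon'$ of $(\sqrt\rho\,o,\sqrt\rho\,v,q,\kappa)$. This has probability at least $c_\varepsilon e^{-\rho-C\sqrt\rho}$. For large $H$, the expected number of matches is at least $kH^{\varepsilon/3}$.

By Chernoff's bound, w.h.p. there are at least $kH^{\varepsilon/4}$ matches for every $k$, every layer and every type. By bilinearity in $(o,v)$, a head matching the type associated with $X$ satisfies $\|\sqrt d\,\tilde e_h-\rho X\|\le C\varepsilon\rho$. By (7), at most $(\log d)^C$ heads have $\sqrt d\,\|e_h(\theta)-\tilde e_h\|>1$. Discarding them leaves at least $k$ heads, which proves (b). ∎

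### B.3 Proofs of the main statements

**Proof of Proposition 1.** Let $\pi$ be the prompt marginal and $\bar y(x)=\mathbb E[y\mid x]$. The excess risk is $\frac12\|\mathbf r\|^2$, where $\mathbf r=(\sqrt{\pi(x)}\,(F_\theta(x)-\bar y(x)))_{\pi(x)>0}$.

Let $\Theta=\partial_\theta\mathbf r\,\partial_\theta\mathbf r^\top$ at $\theta_0$. Lemma 1(b), applied to the readout, gives $\Theta\succeq cI$. Lemmas 1(a) and 5 give $\Theta\preceq CI$. Set $\eta_\star=1/C$.

By Lemma 4, any step within $\mathcal B$ satisfies $\mathbf r^+=(I-\eta\Theta+\eta\,o(1))\mathbf r$, so $\|\mathbf r^+\|\le(1-\eta c/2)\|\mathbf r\|$. Each step from a point of $\mathcal B$ has length at most $C\eta\|\mathbf r\|$. The path length up to and including a first exit would therefore be at most $C\|\mathbf r(\theta_0)\|$. The initial logits are conditionally Gaussian with variance at most one, so this is below $\log d$ w.h.p. No exit occurs, the iterates converge, and $\mathbf r\to0$. ∎

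**Proof of Theorem 1.** Lemma 5 bounds $\mathcal K$. For the lower bound, use layer $J-1$ and the invertible pattern $\Pi_0=\Pi(0,0)$. Lemma 1(b) and (d) give
$$
\sigma(\Lambda)\ge\big\|\Gamma_{J-1}\Pi_0^\top Y_{J-1}^\top\big\|_{\rm op}/\sqrt d\ge c\|\Gamma_{J-1}\|\ge c'\|\Lambda\|.
$$
This proves item 1. Item 2 follows from Lemma 4, applied to $S$ and to its singletons.

For item 3, Lemma 4 and (7) show that, for $|S|\le k$,
$$
\Big\|\Delta_S-\sum_{h\in S}\tilde e_h\Big\|\prec kd^{-3/4}+\sqrt{k/d}.
$$
This is $o(r_k)$ once $k$ exceeds a sufficiently large power of $\log d$. Lemma 6(a) then gives one inclusion.

For the other, Carathéodory's theorem approximates any point of $\mathcal K$ by a convex combination $\sum_ia_iX_i$ of at most $\nu n+1$ adapter effects. For each $i$, take $\lfloor a_ik\rfloor$ heads supplied by Lemma 6(b) for $X_i$. They can be chosen distinct, because each list contains at least $k$ heads. By Lemma 4, their union $S$ satisfies
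$$\Big\|\Delta_S-r_k\sum_ia_iX_i\Big\|\le(\varepsilon+C/k+o(1))\,r_k.$$
Adjusting $\varepsilon$ completes the proof. ∎

**Proof of Theorem 2.** Smoothness of $R$ gives
$$
|\mathrm{Gain}_R(S)-\langle\Lambda_R,\Delta_S\rangle|\le\tfrac12\|\Delta_S\|^2.\tag{8}
$$
For fixed $k$ and $|S|\le k$, Lemma 4 therefore shows that $\mathrm{Gain}_R(S)$ and $\sum_{h\in S}\mathrm{Gain}_R(\{h\})$ both differ from $\sum_{h\in S}\langle\Lambda_R,e_h(\theta)\rangle$ by $\prec d^{-3/4}$.

Apply Lemma 6(b) to an adapter effect that nearly attains $\sigma(\Lambda_R)\ge c\varepsilon$. It supplies $k$ heads, each with gain at least $(1-\varepsilon/2)\sigma(\Lambda_R)\log H/\sqrt d$. Thus $\widehat S$ maximizes the sum of individual gains over $|S|\le k$, and the additive errors are negligible against that sum. This proves items 1 and 2.

For $k=\lfloor2s\sqrt d/\log H\rfloor$ we have $r_k\to s$. By Theorem 1, the Hausdorff distance from the reachable set to $s\mathcal K$ tends to zero in probability, uniformly on $\mathcal B$. The risks are uniformly Lipschitz within bounded distance of $F_\theta$, so item 3 follows.

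For item 4, let $F^\star$ be the one-hot logits of the labeling. For a large constant $s$, we have $F^\star-F_\theta\in s\mathcal K$. Approximating this change within $1/3$ gives perfect accuracy. For a small constant $s$, the set $s\mathcal K$ lies in the ball of radius $\varepsilon/2$, which gives the converse. ∎

## Appendix C: Omitted Proof for Section 4.4

**Proof of Theorem 3.**

**Step 1: Training succeeds.** Choose $F^\star$ with $\mathcal L(F^\star)\le\inf\mathcal L+\varepsilon/2$. Under $\gamma$, the rows of $\bar F$ are conditionally i.i.d. $N(0,\Sigma/d)$, where $\Sigma=Y_{J+1}^\top Y_{J+1}/d$. By Lemma 1(b),
$$\gamma\big(\|\bar F-F^\star\|\le d^{-1/2}\big)\ge e^{-C_\star d},$$
with $C_\star$ independent of $b$. The normalizer of $\mu_b$ is therefore at least $\exp(-bd\mathcal L(F^\star)-C_\star d-o(d))$. It follows that $\mu_b(\mathcal L>\mathcal L(F^\star)+2C_\star/b)\to0$, which proves item 1.

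It also follows that $\mu_b\le e^{Cd}\gamma$. Hence Lemma 1 holds w.h.p. under $\mu_b$, with constants depending on $b$.

**Step 2: Smoothness of the last block.** Let $\psi=\langle\omega,\Psi\rangle$ with $\|\omega\|\le1$. Let $\delta(z)$ be its gradient with respect to the MLP activations. By (F1) and the chain rule, at every $z$ we have $\|\nabla\psi\|+\|\delta\|\le C$ and
$$
\big\|\nabla^2\psi-U'^\top\operatorname{diag}(\delta\odot\phi''(U))\,U'\big\|_{\rm op}\le C/\sqrt d.
$$
In particular, $|\operatorname{tr}\nabla^2\psi|\le C\sqrt d$. For $\xi\sim N(0,vI)$, the heat equation and the Gaussian Poincaré inequality give
$$
|\mathbb E\psi(z+\xi)-\psi(z)|\le Cv\sqrt d,\qquad\operatorname{Var}\psi(z+\xi)\le Cv.\tag{9}
$$
The gradient formula in Step 5 of Lemma 1 also gives, for every $\xi$,
$$
\|\nabla\psi(z+\xi)-\nabla\psi(z)\|\le C\|U(z+\xi)-U(z)\|_\infty+C\|\xi\|/\sqrt d.\tag{10}
$$

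**Step 3: Regular heads are Gaussian up to a bounded shift.** We ablate only in layer $J-1$, and drop its index. Since $\Xi=A(A^\top A)^{-1}A^\top$, Lemma 1(a) and (c) give, for regular $h$,
$$
\|O_h-\tilde O_h\|=\|(O-O')A(A^\top A)^{-1}A_h^\top\|\le C.\tag{11}
$$
The remaining probabilistic estimates are conditional on $\mathcal F$. They use only $\mathcal F$-measurable parts of Lemma 1, while (11) is applied deterministically on a separate event of high probability.

**Step 4: Single heads.** For regular $h$, let $\xi_x=-\tilde O_hA_h(x)/\sqrt d$ and $X_h(x)=\sqrt d\,(\Psi(z_x+\xi_x)-\Psi(z_x))$. By Lemma 2, the $X_h$ are conditionally independent. By (11),
$$
\|d(\bar F_{\theta\setminus\{h\}}-\bar F_\theta)-X_h\|\le C.
$$

Let $X_h^{\rm lin}(x)=\sqrt d\,\Psi'(z_x)\xi_x$. By (9) with $v\le C/d$, the difference $X_h-X_h^{\rm lin}$ has bounded mean. Its variance tends to zero by the Poincaré inequality and (10). Indeed, $U(z_x+\xi_x)-U(z_x)=U'(z_x)\xi_x+O(\|\xi_x\|^2/\sqrt d)$, and the entries of $U'(z_x)\xi_x$ are Gaussian with variance $O(1/d)$.

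Fix a unit $\Lambda$. The Gaussian matrix $X_h^{\rm lin}$ has bounded covariance, and $\langle\Lambda,X_h^{\rm lin}\rangle$ has variance $\|\Gamma A_h^\top\|^2$. By Lemma 1(c) and (d), these bounded variances sum to at least $cH$. So a constant fraction of them are bounded below.

For each such head and any fixed $C_0$, there is $C_1$ such that the event $\{\langle\Lambda,X_h\rangle\ge C_0,\ \|X_h\|\le C_1\}$ has probability bounded below. By the law of large numbers, w.h.p. at least $cH$ heads satisfy
$$
\langle\Lambda,\bar F_{\theta\setminus\{h\}}-\bar F_\theta\rangle\ge2/d,\qquad\|\bar F_{\theta\setminus\{h\}}-\bar F_\theta\|\le C/d.
$$
The constants do not depend on $\Lambda$. A net of mesh $1/C$ extends the conclusion to all unit $\Lambda$, with $1/d$ in place of $2/d$. Item 2 follows from (8).

**Step 5: Selecting a fraction of the heads.** Fix a unit $\Lambda$. At prompt $x$, use $\omega=\Lambda(x)$ in Step 2. Let $\mathcal I$ contain the neurons $i$ with $|\delta_i(z_x)|>M/\sqrt d$ for some $x$. Since $|\mathcal I|\le Cd/M^2$, Lemma 1(d) applies when $M$ is a large constant.

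Let $\Gamma^\circ$ be the projection of $\Gamma$ onto $\mathcal U_{\mathcal I}$, so that $\|\Gamma^\circ\|\ge c$. As in Step 4, there is a set $\mathcal H$ of at least $cH$ regular heads with $s_h:=\|\Gamma^\circ A_h^\top\|\ge c$. For $h\in\mathcal H$, define
$$
\Omega_h=-\Gamma^\circ A_h^\top/s_h,\qquad g_h=\langle\tilde O_h,\Omega_h\rangle.
$$
The $g_h$ are conditionally i.i.d. standard Gaussians. Choose $\tau$ with $\Pr(g_h\ge\tau)=p/2$, so that $\tau\asymp\sqrt{\log(1/p)}$ for small $p$. Set $S=\{h\in\mathcal H:g_h\ge\tau\}$. W.h.p.,
$$cpH\le|S|\le pH,\qquad \sum_{h\in S}g_h\le Cp\tau H.$$

With fresh standard Gaussians $g_h'$, the matrices $\bar O_h=\tilde O_h-(g_h-g_h')\Omega_h$ are standard Gaussian and independent of $(g_h)$. Ablating $S$ replaces $Z$ by $Z+\zeta+\xi+\zeta'$, where
$$
\zeta=-\frac1{\sqrt d}\sum_{h\in S}g_h\Omega_hA_h,\qquad\xi=-\frac1{\sqrt d}\sum_{h\in S}\bar O_hA_h.
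$$
The remainder satisfies $\|\zeta'\|\le Cp\sqrt d$ w.h.p., by (11) and $\sum_{h\in S}|g_h'|\le C|S|$.

Given $\mathcal F$ and $(g_h)$, each column of $\xi$ is $N(0,vI)$ with $v\le Cp$. By (9) and the Lipschitz bound on $\Psi$, the terms $\xi$ and $\zeta'$ change $\bar F$ by $O(p)$ w.h.p. The main term has its columns in $\mathcal U_{\mathcal I}$, and
$$
\|\zeta\|\le Cp\tau\sqrt d,\qquad\langle\Gamma,\zeta\rangle=\frac1{\sqrt d}\sum_{h\in S}g_hs_h\ge cp\tau\sqrt d.
$$

**Step 6: The main term acts linearly.** Fix $x$. Since $\zeta_x\perp z_x$, (F1) shows that $N'(z_x)\zeta_x$ is a multiple of $\zeta_x$. Thus $w=U'(z_x)\zeta_x$ vanishes on $\mathcal I$. So does the remainder
$$
\mathsf r=\phi(U(z_x)+w)-\phi(U(z_x))-\phi'(U(z_x))\odot w,
$$
and $\|\mathsf r\|_1\le C\|\zeta_x\|^2$. Linearizing the two normalizations in $\Psi$ costs $O(\|\zeta_x\|^2/\sqrt d)$. Since $|\delta_i(z_x)|\le M/\sqrt d$ outside $\mathcal I$,
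$$
|\psi(z_x+\zeta_x)-\psi(z_x)-\langle\nabla\psi(z_x),\zeta_x\rangle|\le|\langle\delta(z_x),\mathsf r\rangle|+C\|\zeta_x\|^2/\sqrt d\le Cp^2\tau^2\sqrt d.
$$

Summing over $x$ and using Step 5, we obtain
$$
\langle\Lambda,\bar F_{\theta\setminus S}-\bar F_\theta\rangle\ge cp\tau-Cp-Cp^2\tau^2,\qquad\|\bar F_{\theta\setminus S}-\bar F_\theta\|\le Cp\tau.
$$
The constants depend on neither $p$ nor $\Lambda$. For small $p$, the first bound is at least $cp\tau/2$. A finite net gives, for every unit $\Lambda$, a set $S$ with the bound $cp\tau/4$. By (8),
$$\mathrm{Gain}_R(S)\ge cp\tau\|\Lambda_R\|/4-Cp^2\tau^2.$$
Since $\|\Lambda_R\|\ge\varepsilon$, item 3 follows for $p_0$ small enough. ∎
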